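\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\inc}{\operatorname{inc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Wi}{\operatorname{Wi}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}

\begin{document}

\begin{center}
{\Large\textbf{Steady second grade fluids in three dimensions:\\[1mm]
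Leray solutions, generic nonuniqueness and optimal control}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study steady flows of a second grade fluid in a bounded Lipschitz domain of $\R^3$ with homogeneous Dirichlet conditions. For every force in $H^{-1}$ we construct a weak solution satisfying the energy equality. There are infinitely many such solutions for an open dense set of forces in $L^q$, $6/5\le q<3$, and so in the control space $L^2$. There is only one if the boundary is $C^2$ and the force is small in $L^q$, $q>3$. A unique solution must have Weissenberg number at most one, and this bound is sharp. We deduce results on existence and nonexistence of optimal controls. For bounded control sets, we also prove convergence of the optimal values as the viscoelastic parameter vanishes, provided one optimal Navier-Stokes state is nonsingular.
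\end{abstract}

\section{Introduction}

Second grade fluids are obtained from Newtonian fluids by adding to the stress the first correction that accounts for normal stress differences. Under the thermodynamic restrictions of \cite{DF74}, the model has two parameters, the viscosity $\nu>0$ and a normal stress modulus $\alpha>0$. The steady flow driven by a force $u$ in a bounded domain $\Omega$ with boundary $\Gamma$ is described by
\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\nu\Delta y+\curl(y-\alpha\Delta y)\times y+\nabla\pi=u&\mbox{in }\Omega,\\[1mm]
\dv y=0&\mbox{in }\Omega,\\[1mm]
y=0&\mbox{on }\Gamma.
\end{array}\right.
\end{equation}
For $\alpha=0$ these are the Navier-Stokes equations. They have a solution for every force \cite{L33}, and only finitely many for an open dense set of forces in $L^2$ \cite{FT77}.

For $\alpha>0$ the energy identity still bounds $y$ in $H^1$. But the stress is now quadratic in $\nabla y$, and this bound does not allow a passage to the limit. In the plane, a transport equation for $\curl(y-\alpha\Delta y)$ gives an $H^3$ estimate, and existence for all forces in $H(\curl;\Omega)$ (cf. \cite{CO84}, \cite{GS99}). In three dimensions this equation contains a stretching term, and the existence theorems of \cite{CG94}, \cite{BL98} and \cite{B99} require small data. For the evolution problem with finite energy data, measure-valued solutions and weak-strong uniqueness were recently obtained in \cite{MV26}. Nonconservative weak solutions of the inviscid evolution equations on the torus were constructed in \cite{BN21}.

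Arada \cite{A15} studied, in the plane, the control problem
$$(P_\alpha)\ \left\{\begin{array}{ll}
\mbox{minimize}&\displaystyle J(u,y)=\tfrac12\int_\Omega|y-y_d|^2\,dx+\tfrac\lambda2\int_\Omega|u|^2\,dx\\[2mm]
\mbox{subject to}&u\in U_{ad}\mbox{ and }(\ref{state}),
\end{array}\right.$$
together with its Navier-Stokes limit $(P_0)$. Although the cost involves only the $L^2$ norm of $u$, the controls are taken there in $H(\curl;\Omega)$, and the optimality conditions are derived in a regime where the state is unique. According to \cite[Remark 2.5]{A15}, in three dimensions all admissible controls must moreover be small, because no state is known to exist otherwise.

The present paper examines these restrictions in three dimensions, in Leray's class of weak solutions satisfying the energy inequality. We show that a state always exists. On the other hand, the state is not unique on any open set of $L^2$ controls, however small they are. We identify the Lebesgue exponent of the control at which this happens, and the largest Weissenberg number that is compatible with uniqueness.

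These results come from one alternative, which rests on the following observation. A fast oscillation with direction $\xi$ and polarization $a\perp\xi$ can be superposed on a flow $y$ only if $\xi\perp y$. Per unit of Dirichlet integral, it exerts the stress $\alpha M$, where $M=\xi\otimes\xi-a\otimes a$. It draws the power $\alpha M:\nabla y$ from the flow and dissipates the power $\nu$. We add to (\ref{state}) a penalization built from those stresses $M$ for which the first quantity exceeds the second. If the penalization vanishes along a sequence of approximate solutions, we prove that the sequence is compact. If it does not, the limit has a surplus of energy, and we use this surplus to replace the penalization by actual oscillations.

The last step is a convex integration, based on the strict subsolutions of De Lellis and Sz\'ekelyhidi \cite{DS10} (see \cite{CS14} for the steady Euler equations). Concentrating the oscillations to control the linear terms is an idea of \cite{BV19}, and \cite{BN21} also adapts them to the flow. Here the constraint $\xi\perp y$ confines the available stresses to a half-space that depends on the unknown, which causes two difficulties. First, the penalization is not pointwise coercive, and we need a nonlinear Korn inequality. Second, small errors need not lie in the half-space, and they must be corrected uniformly up to the zero set of $y$. We achieve this by bending the streamlines in a sparse family of balls.

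The paper is organized as follows. Section 2 contains the main results and Section 3 the notation and auxiliary lemmas. The Korn inequality is proved in Section 4. Section 5 deals with the penalized equation and Section 6 with the convex integration. The main theorems are proved in Section 7.

\section{Statement of the main results}

Throughout, $\Omega\subset\R^3$ is a bounded Lipschitz domain and $\nu,\alpha>0$. Let $\V$ be the space of divergence-free fields in $C_c^\infty(\Omega)$, and $V$ its closure for the norm $|y|_{H^1}=\|\nabla y\|_2$. We write $(\nabla y)_{ij}=\partial_jy_i$, denote by $Dy$ the symmetric part of $\nabla y$, and set $Q(L)=L^\top L-LL^\top$. Up to a gradient, the left-hand side of the first equation in (\ref{state}) is $-\dv\T(y)$, where
$$\T(y)=2\nu Dy-y\otimes y+\alpha\left(2\,y\cdot\nabla Dy+Q(\nabla y)\right).$$
For $y\in V$ and $\phi\in\V$ we therefore put
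\begin{equation}\label{weak}
\langle\N(y),\phi\rangle=\nu(\nabla y,\nabla\phi)-(y\otimes y,D\phi)+\alpha(Q(\nabla y),D\phi)-2\alpha(Dy,y\cdot\nabla D\phi).
\end{equation}
Given $u\in V'$, a field $y\in V$ is a {\it weak solution} of (\ref{state}) if $\N(y)=u$ on $\V$. It is a {\it Leray solution} if in addition
\begin{equation}\label{energy}
\nu|y|_{H^1}^2\le\langle u,y\rangle .
\end{equation}
We define the {\it Weissenberg number} of $y$ by
$$\Wi(y)=\frac\alpha\nu\operatorname*{ess\,sup}_{x\in\Omega}\ \max\left\{\xi\cdot Dy(x)\xi-a\cdot Dy(x)a\ :\ |\xi|=|a|=1,\ \xi\perp a,\ \xi\perp y(x)\right\}.$$
A weak solution is {\it subcritical} if $y\in W^{1,4}(\Omega)$ and $\Wi(y)\le1$. We begin with existence.

\begin{theorem}\label{T1}
For every $u\in V'$, problem $(\ref{state})$ has a weak solution $y\in V\cap C(\overline\Omega)$ with equality in $(\ref{energy})$. More precisely, at least one of the following holds.

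$(A)$ There is a subcritical solution.

$(B)$ There is $y_*\in V\cap W^{1,4}(\Omega)$ with $\nu|y_*|_{H^1}^2<\langle u,y_*\rangle$ which is a uniform limit of continuous weak solutions with equality in $(\ref{energy})$. In particular, there are infinitely many such solutions.

\noindent Every subcritical solution satisfies $(\ref{energy})$ with equality, and
\begin{equation}\label{universal}
\|\nabla y\|_p\le C_p\,|\Omega|^{1/p}\,\nu/\alpha\qquad\mbox{for }4\le p<\infty,
\end{equation}
where $C_p$ depends only on $p$.
\end{theorem}

The next result shows that, in contrast with the Navier-Stokes equations, infinite multiplicity is the rule for square integrable forces.

\begin{theorem}\label{T2}
$i)$ If $6/5\le q<3$, then $(B)$ holds for all $u$ in an open dense subset of $L^q(\Omega)$.

$ii)$ If $q>3$ and $\Gamma$ is of class $C^2$, then the Leray solution is unique for all $u$ in a neighborhood of $0$ in $L^q(\Omega)$.

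$iii)$ If $f\in V'\setminus\{0\}$, then $(B)$ holds for $u=tf$ as soon as $|t|$ is large enough.
\end{theorem}

Uniqueness also limits the flow itself, whatever the Reynolds number.

\begin{theorem}\label{T3}
If $(\ref{state})$ has only one Leray solution, then this solution is subcritical. In particular, a smooth solution with $\Wi(y)>1$ is never the only Leray solution for its force. Conversely, for every $\gamma<1$ there is $u\in C_c^\infty(\Omega)$ whose Leray solution is unique, belongs to $\V$ and satisfies $\Wi(y)\ge\gamma$.
\end{theorem}

We turn to $(P_\alpha)$. Let $\lambda\ge0$ and $y_d\in L^2(\Omega)$, and let $U_{ad}$ be a nonempty bounded closed convex subset of $L^2(\Omega)$. A pair $(u,y)$ is admissible if $u\in U_{ad}$ and $y$ is a Leray solution for $u$. By Theorem \ref{T1}, every $u\in U_{ad}$ belongs to an admissible pair.

\begin{theorem}\label{T4}
$i)$ The cost $J$ attains its minimum on the set of admissible pairs with subcritical state, if this set is nonempty. In particular, $(P_\alpha)$ has a solution if every $u\in U_{ad}$ has only one Leray solution.

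$ii)$ There are $\hat u\in C_c^\infty(\Omega)$, of arbitrarily small $L^2$ norm, and $y_d\in V$ such that $(P_\alpha)$ with $U_{ad}=\{t\hat u:1\le t\le2\}$ has no solution for any $\lambda\ge0$.
\end{theorem}

\begin{theorem}\label{T5}
Assume that $(P_0)$ has a solution $(\hat u,\hat y)$ such that $\hat y$ is an isolated Navier-Stokes solution for $\hat u$ with nonzero Leray-Schauder index. $($This holds if $\hat y$ is the only solution, or if the linearized operator at $\hat y$ is invertible.$)$ Then
$$\lim_{\alpha\to0^+}\,\inf(P_\alpha)=\min(P_0).$$
If $(u_\alpha,y_\alpha)$ is admissible for $(P_\alpha)$ and $J(u_\alpha,y_\alpha)-\inf(P_\alpha)\to0$, then along a subsequence $y_\alpha\to y_0$ in $V$ and $u_\alpha\rightharpoonup u_0$ in $L^2(\Omega)$, where $(u_0,y_0)$ solves $(P_0)$. The controls converge strongly if $\lambda>0$.
\end{theorem}

\begin{remark}
The solutions in $(B)$ are only shown to lie in $V\cap C(\overline\Omega)$. We do not decide whether large smooth forces admit solutions in $H^3$. The exponent $q=3$ in Theorem $\ref{T2}$ is left open, and the method does not apply to plane flows.
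\end{remark}

\section{Notation and preliminary results}

\subsection{Functional setting}

Fields in $V$ are extended by zero to $\R^3$. We set $\beta=\nu/\alpha$, $d=\dist(\cdot,\Gamma)$ and $\hat y=y/|y|$ (except in Theorems \ref{T4} and \ref{T5} and their proofs, where hats denote particular controls and states). The space of traceless symmetric matrices is $\mathbb S$, and $E^\circ$ is the traceless part of $E$.

The space $W=V\cap W^{1,4}(\Omega)$ is normed by $\|Dy\|_4$. It contains $\V$ as a dense subspace and is compactly embedded in $C(\overline\Omega)$. By the Hahn-Banach theorem, each $\ell\in W'$ can be written $\ell=-\dv E$ with $E\in L^{4/3}(\Omega;\mathbb S)$ and $\|E\|_{4/3}=\|\ell\|_{W'}$. Identities between forces are always understood on $\V$, so that $\dv E=\dv E^\circ$.

The mean of $g$ on a ball $B$ is $(g)_B$, and
$$\mathcal Mg(x)=\sup_{r>0}\big((|g|^{7/2})_{B(x,r)}\big)^{2/7},\qquad g^\sharp(x)=\sup_{r>0}\big(|g-(g)_{B(x,r)}|\big)_{B(x,r)}.$$
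The exponent $7/2$ is chosen so that $\mathcal M$ is bounded on $L^4$ and Morrey's inequality applies.

For $y\in\R^3\setminus\{0\}$ and $|e|=1$, let
$$\Sigma(y)=\{\xi\otimes\xi-a\otimes a:\ |\xi|=|a|=1,\ \xi\perp a,\ \xi\perp y\},\qquad S_e=3\,e\otimes e-I .$$
We put $\Sigma(0)=\{0\}$ and denote by $K(y)\subset\mathbb S$ the convex hull of $\Sigma(y)$. Choosing $\xi$ uniformly on the unit circle of $y^\perp$, and then $a$ uniformly on that of $\xi^\perp$, defines a probability measure $\sigma_y$ with support $\Sigma(y)$; we let $\sigma_0=\delta_0$. These objects rotate with $y$. In particular,
\begin{equation}\label{rot}
\dist(M,K(z))\le C|\hat y-\hat z|\qquad\mbox{for }M\in K(y),\ y,z\ne0 .
\end{equation}

For a smooth diffeomorphism $\Phi$, the Piola transform $\Phi^*y=\operatorname{adj}(\nabla\Phi)\,y\circ\Phi$ preserves divergence-free fields, and
\begin{equation}\label{piola}
(\Phi^*y)\cdot\nabla(g\circ\Phi)=\det(\nabla\Phi)\,(y\cdot\nabla g)\circ\Phi .
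\end{equation}

Finally, for a symmetric matrix field $S$, let $(\inc S)_{ij}=\epsilon_{ikl}\epsilon_{jmn}\partial_k\partial_mS_{ln}$ be the Saint-Venant operator. It is formally self-adjoint and $\inc D\phi=0$ for every $\phi$. For a ball $B$, we denote by $\|\cdot\|_{-2,B}$ the norm dual to $\|\nabla^2G\|_{4/3}$ on $W_0^{2,4/3}(B)$.

\subsection{Auxiliary results}

The first lemma describes the stresses that oscillations can produce.

\begin{lemma}\label{cone}
Let $|e|=1$.

$i)$ We have $0\in K(e)$. A matrix $S\in\mathbb S$ satisfies $M:S\le0$ for all $M\in\Sigma(e)$ if and only if $S=cS_e$ with $c\ge0$.

$ii)$ If $\eta>0$, $N\in\mathbb S$ and $N:S_e\le-\eta|N|$, then $N\in C_\eta|N|\,K(e)$.
\end{lemma}

\pf When $\xi$ and $a$ are both orthogonal to $e$ they can be exchanged, which changes $M$ into $-M$. Hence $0\in K(e)$, and a matrix $S$ as in $i)$ induces on $e^\perp$ a quadratic form $-cI$. Then $e\cdot Se=2c$. Let $(\xi,n)$ be an orthonormal basis of $e^\perp$ and $a=n\cos t+e\sin t$. We get
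$$0\le a\cdot Sa-\xi\cdot S\xi=3c\sin^2t+2\,(n\cdot Se)\sin t\cos t\qquad\mbox{for all }t.$$
Thus $n\cdot Se=0$ and $c\ge0$. Conversely, $M:S_e=-3(a\cdot e)^2\le0$.

By the bipolar theorem, the convex cone $\R_+K(e)$ is dense in the half-space $\{N:S_e\le0\}$, so it contains the open half-space. The gauge of $K(e)$ is finite and convex there, and therefore bounded on compact subsets. This gives $ii)$.\epf

\begin{lemma}\label{necas}
Let $e$ be a constant unit vector and $B$ a ball. A distribution $c$ on $B$ with $\inc(cS_e)=0$ is affine. Moreover, if $\Pi_B$ is the $L^2(B)$ projection onto affine functions, then with an absolute constant $C$,
$$\|c-\Pi_Bc\|_{L^4(B)}\le C\|\inc(cS_e)\|_{-2,B}\qquad\mbox{for all }c\in L^4(B).$$
\end{lemma}

\pf Choose axes in which $S_e=\operatorname{diag}(s_1,s_2,s_3)$. For distinct $i,j,k$, the $ij$ entry of $\inc(cS_e)$ is $-s_k\partial_i\partial_jc$ and the $kk$ entry is $s_i\partial_j^2c+s_j\partial_i^2c$. As $s_1s_2s_3\ne0$, these relations can be solved for $\nabla^2c$. It remains to use Ne\v cas' inequality \cite{N66} in the form $\|c-\Pi_Bc\|_{L^4(B)}\le C\|\nabla^2c\|_{-2,B}$.\epf

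The next lemma shows that the equation controls the derivative of $\nabla y$ along the flow. The expression $y\cdot\nabla\nabla y$ stands for the distribution $\partial_k(y_k\nabla y)$.

\begin{lemma}\label{smooth}
Let $y\in W$ be such that $\N(y)\in W'$. Then $y\cdot\nabla\nabla y\in L^{4/3}(\R^3)$, and there are $y_k\in\V$ with
\begin{equation}\label{graph}
y_k\to y\ \mbox{ in }W,\qquad y_k\cdot\nabla\nabla y_k\to y\cdot\nabla\nabla y\ \mbox{ in }L^{4/3}.
\end{equation}
In particular $\N(y_k)\to\N(y)$ in $W'$ and $\langle\N(y),y\rangle=\nu|y|_{H^1}^2$. One can also obtain $(\ref{graph})$ with $y_k\in W\cap C^\infty(\R^3)$ and $y_k\ne0$ a.e. in $\Omega$.
\end{lemma}

\pf Let $L=\nabla y$ and $z=y\cdot\nabla y$. Then $\nabla z=y\cdot\nabla L+L^2$ and $\dv z=\operatorname{tr}L^2$. The hypothesis gives $\Delta\curl z=\curl\dv G$ in $\Omega$ for some $G\in L^{4/3}(\Omega)$. Hence $\Delta^2z=\nabla\Delta\dv z-\curl\curl\dv G$. If $B$ is a ball of radius $r$ with $2B\subset\Omega$, interior estimates for $\Delta^2$ yield
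$$\|\nabla z\|_{L^{4/3}(B)}\le C\big\|\,|G|+|L|^2+|z|/r\,\big\|_{L^{4/3}(2B)} .$$
By Hardy's inequality $y/d\in L^4(\Omega)$, so $z/d\in L^2(\Omega)$. Summing over a Whitney covering, we get $z\in W_0^{1,4/3}(\Omega)$. This proves the first claim.

Let $X\in C_c^\infty(\R^3)$ be a vector field transversal to $\Gamma$ and pointing outwards, and $\Phi_t=\mathrm{id}+tX$. For small $t>0$, the field $\Phi_t^*y$ is supported in $\{x\in\Omega: d\ge ct\}$. By (\ref{piola}) it converges to $y$ in the sense of (\ref{graph}). We may thus assume that $y$ has compact support in $\Omega$. Denoting mollification by a superscript $\delta$, we have
$$y^\delta\cdot\nabla L^\delta-(y\cdot\nabla L)^\delta=(y^\delta-y)\cdot\nabla L^\delta+\big(y\cdot\nabla L^\delta-(y\cdot\nabla L)^\delta\big).$$
The first term on the right tends to zero in $L^2$, since $\|y^\delta-y\|_4\le C\delta$ and $\delta\|\nabla L^\delta\|_4\to0$. So does the second, by the commutator lemma \cite[Lemma II.1]{DL89}. This proves (\ref{graph}), and hence $\T(y_k)\to\T(y)$ in $L^{4/3}$. The identity $\langle\N(y),y\rangle=\nu|y|^2_{H^1}$ holds on $\V$ because $Q(L):L=0$, and it passes to the limit.

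For the last claim, fill almost all of $\Omega$ with disjoint balls and place in each a smooth azimuthal field that vanishes in that ball only on an axis. With rapidly decreasing amplitudes, this gives $v\in W\cap C^\infty(\R^3)$ with $v\ne0$ a.e. in $\Omega$. The sets $\{y_k+tv=0,\ v\ne0\}$ are disjoint for distinct $t$, so all but countably many are null. We replace $y_k$ by $y_k+t_kv$ with a suitable small $t_k$.\epf

\section{A nonlinear Korn inequality}

The Weissenberg number does not see a uniaxial extension in the direction of the flow. We first show that an entire field cannot consist of such extensions only. The local analysis is in the spirit of Bryant's classification of harmonic morphisms with one-dimensional fibers \cite{Br00}.

\begin{lemma}\label{liouville}
Let $y\in W^{1,7/2}_{loc}(\R^3)$ satisfy $Dy=cS_{\hat y}$ a.e. on the open set $U=\{y\ne0\}$, for some scalar function $c$. Then $Dy=0$ in $\R^3$.
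\end{lemma}

\pf Let $\mathcal P_eL=\frac12(L+L^\top)-\frac16(L:S_e)S_e$. This is an orthogonal projection. Since $S_e$ has rank three,
\begin{equation}\label{LH}
|\mathcal P_e(a\otimes\xi)|\ge c_0|a||\xi|\qquad\mbox{for all }a,\xi\in\R^3,
\end{equation}
with $c_0>0$. In $U$ we have $\dv(\mathcal P_{\hat y}\nabla y)=0$ in the sense of distributions. This is a Legendre-Hadamard elliptic system with H\"older coefficients, so $y$ is smooth in $U$ by Schauder theory. We write $e=\hat y$, $\omega=\frac12\curl y$ and $L=\nabla y=cS_e+\omega\times$.

\step{Step 1. Two commuting derivations.} We work locally in $U$ and extend the dot product bilinearly to $\mathbb C^3$. Let $Y=y\cdot\nabla$. On a surface transversal to $y$ choose a smooth complex field $\zeta\ne0$ with $e\times\zeta=-i\zeta$, and extend it by $Y\zeta=L\zeta$. Since
$$Y(\zeta\cdot y)=4c\,\zeta\cdot y,\qquad Y(\zeta\cdot\zeta)=6c(\zeta\cdot e)^2-2c\,\zeta\cdot\zeta,$$
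the relations $\zeta\cdot y=\zeta\cdot\zeta=0$ persist, and so does $e\times\zeta=-i\zeta$. The derivation $X=\zeta\cdot\nabla$ commutes with $Y$. Set
$$w=i\,\omega\cdot e,\qquad k=c+w,\qquad \mu=i\,\omega\cdot\zeta/|y|,\qquad T=Xc .$$
Then $Xy=Y\zeta=-k\zeta+\mu y$. The vector $X\zeta$ is orthogonal to $\zeta$ and to $y$, so $X\zeta=\gamma\zeta$ for some function $\gamma$. We claim that
\begin{equation}\label{five}
Xw=T-\mu k,\quad Yw=6cw,\quad Y\mu=2T,\quad X\mu=\mu(\gamma-\mu),\quad Y\gamma=-2T .
\end{equation}
Indeed, the identity $\partial_m\omega_i=\epsilon_{ijl}\partial_j(Dy)_{lm}$ gives $e\cdot X\omega=-iT$, while $\omega\cdot Xe=i\mu k$. This is the first relation. The flow of $y$ preserves volume and the form $\vartheta=y\cdot dx/|y|^2$. It therefore preserves the density $2\,\omega\cdot e/|y|^3$ of $\vartheta\wedge d\vartheta$. As $Y\log|y|=2c$, this is the second relation. The third follows from $X\log|y|=\mu$ and $XY=YX$. The last two are the components of $XY\zeta=YX\zeta$ along $y$ and $\zeta$.

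\step{Step 2. $T=0$.} Let $N=Yc-6c^2$. Applying $XY=YX$ to $\mu$, $w$ and $c$, we obtain
$$XT=(\gamma-3\mu)T,\qquad YT=8kT+\mu N,\qquad XN=8kT+\mu N-12cT .$$
Note also that $Xk=2T-\mu k$. Applying $XY=YX$ to $T$ now gives
\begin{equation}\label{quad}
8T^2-4c\mu T+\mu^2N=0 .
\end{equation}
We apply $X$ to (\ref{quad}) and subtract $(2\gamma-\mu)$ times (\ref{quad}). The result is $\mu T(11T-2\mu k)=0$. On the open set where $T\ne0$ we have $\mu\ne0$ by (\ref{quad}), hence $11T=2\mu k$. Applying $X$ once more, we find
$$11T(\gamma-3\mu)=11T(\gamma-2\mu)+4\mu T,$$
that is $\mu T=0$, a contradiction. So $T=0$ and $\mu N=0$. As $c$ is real, $\nabla c$ is parallel to $y$.

\step{Step 3. Conclusion.} A field parallel to a nonvanishing gradient is orthogonal to its curl. If $c\mu\ne0$ on an open set, then $Yc=6c^2\ne0$ there, so $w=0$, and the first relation in (\ref{five}) gives $c\mu=0$. Hence $\mu=0$ on $U'=\{x\in U:c\ne0\}$. On $U'$ the gradient of $|y|$ is then nonzero and parallel to $y$, so $w=0$ and $\omega=0$.

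With $a=c/|y|$, it follows that $\nabla e=-a(I-e\otimes e)$ and $\nabla\log|y|=2ae$ on $U'$. The symmetry of $\nabla^2e$ gives $\nabla a=a^2e$. Thus, on a component $O$ of $U'$, the point $x_0=x+e/a$ is constant, and
$$|y|=C|x-x_0|^{-2},\qquad|c|=C|x-x_0|^{-3},\qquad C>0 .$$
Since $y$ is continuous, $x_0\notin\overline O$. These formulas also show that $\overline O\subset U'$. Then $O$ is open and closed in $\R^3$ and omits $x_0$, which is impossible. So $c=0$ in $U$. Finally, $\nabla y=0$ a.e. outside $U$.\epf

For a divergence-free field $y$ we define the function
$$h(y)=\Big(\int(M:Dy)_+^4\,d\sigma_y(M)\Big)^{1/4}.$$

\begin{proposition}\label{korn}
If $y\in W^{1,4}(\R^3)$ is divergence-free and $4\le p<\infty$, then $\|\nabla y\|_p\le C_p\|h(y)\|_p$.
\end{proposition}

\pf {\it Step 1. A pointwise estimate.} We claim that for each $\eps>0$ there is $C_\eps$ with
\begin{equation}\label{sharp}
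(\nabla y)^\sharp\le\eps\,\mathcal M(\nabla y)+C_\eps\,\mathcal M(h(y)).
\end{equation}
Otherwise, after translation and scaling, there are fields $y_n$ with $\mathcal M(\nabla y_n)(0)=1$ and $h(y_n)\to0$ in $L^{7/2}_{loc}$, such that the mean oscillation of $\nabla y_n$ on the unit ball is at least $\eps$. We reach a contradiction by showing that a subsequence of $\nabla y_n$ converges in $L^1_{loc}$ to a constant.

Let $\delta_n=\dist(Dy_n,\R_+S_{\hat y_n})$, with $\delta_n=0$ where $y_n=0$. By Lemma \ref{cone} $i)$, homogeneity and compactness, $\delta_n\le\eta|Dy_n|+C_\eta h(y_n)$ for every $\eta>0$. So $\delta_n\to0$ in $L^2_{loc}$. We may assume that $y_n-y_n(0)\to v$ weakly in $W^{1,7/2}_{loc}$ and locally uniformly.

Suppose that $\hat y_n\to e$ locally uniformly on an open set $U$. Then $\mathcal P_e\nabla y_n\to0$ in $L^2_{loc}(U)$, so $Dv=cS_e$ in $U$. By (\ref{LH}) and G\aa rding's inequality, $\nabla y_n\to\nabla v$ in $L^2_{loc}(U)$. There are three cases.

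If $|y_n(0)|\to\infty$, we can take $U=\R^3$ and $e$ constant. By Lemma \ref{necas}, $c$ is affine. It is constant because $\mathcal M(\nabla v)(0)\le1$, and so $v$ is affine.

If $y_n\to y\not\equiv0$ locally uniformly, we take $U=\{y\ne0\}$. By Lemma \ref{liouville}, $y$ is a rigid motion. Then $U$ has full measure and $\nabla y_n\to\nabla y$ in $L^1_{loc}(\R^3)$.

If $y_n\to0$ locally uniformly, we use $|Dy_n|\le\frac{\sqrt6}2\,\hat y_n\cdot Dy_n\hat y_n+C\delta_n$. For $0\le\chi\in C_c^\infty(\R^3)$,
$$\int\chi\,\hat y_n\cdot Dy_n\hat y_n=\lim_{s\to0^+}\tfrac12\int\chi\,y_n\cdot\nabla\log(|y_n|^2+s)=-\int\log|y_n|\ y_n\cdot\nabla\chi\longrightarrow0 .$$
Hence $Dy_n\to0$ in $L^1_{loc}$, and by interpolation in $L^2_{loc}$. The classical Korn inequality gives $\nabla y_n\to0$ in $L^2_{loc}$. This proves (\ref{sharp}).

\step{Step 2. Integration.} For $A>0$ let $\varphi(t)=\min(t^p,A^{p-4}t^4)$. Then $\varphi(2t)\le2^p\varphi(t)$ and $\varphi(t)/t^4$ is nondecreasing. For such functions, the distributional inequalities of Fefferman-Stein \cite{FS72} and of Hardy-Littlewood give
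$$\int\varphi(|g|)\le C_p\int\varphi(g^\sharp),\qquad\int\varphi(\mathcal Mg)\le C_p\int\varphi(|g|)\qquad\mbox{for }g\in L^4(\R^3).$$
With (\ref{sharp}) we obtain $\int\varphi(|\nabla y|)\le C_p\eps^4\int\varphi(|\nabla y|)+C_{p,\eps}\int\varphi(h(y))$, and all the integrals are finite. We fix $\eps$ small and let $A\to\infty$.\epf

\section{Penalized state equation}

\subsection{Existence and estimates}

For $y\in W$ we define the functions
$$g(y)=\int(M:Dy-\beta)_+^3\,d\sigma_y(M),\qquad F(y)=\int(M:Dy-\beta)_+^4\,d\sigma_y(M),$$
and the stress
$$P(y)=\int(M:Dy-\beta)_+^3\,M\,d\sigma_y(M).$$
They satisfy
\begin{equation}\label{pen}
P(y)\in g(y)K(y),\qquad P(y):Dy=\beta g(y)+F(y),\qquad g(y)^{4/3}\le F(y).
\end{equation}
Moreover, $F(y)=0$ a.e. if and only if $\Wi(y)\le1$, and Proposition \ref{korn} gives
\begin{equation}\label{coer}
\|\nabla y\|_4^4\le C\int_\Omega\big(F(y)+\beta^4\big).
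\end{equation}
The map $P$ is continuous from $W$ to $L^{4/3}$. This follows from dominated convergence, since $|P(y)|\le C|Dy|^3$ and $Dy=0$ a.e. on $\{y=0\}$.

Let $V_\Delta$ be the closure of $\V$ in $H^2(\Omega)$. For $\eps>0$ we look for $y\in V_\Delta$ such that
\begin{equation}\label{approx}
\eps(\Delta y,\Delta\phi)+\langle\N(y),\phi\rangle+\alpha(P(y),D\phi)=\langle u,\phi\rangle\qquad\mbox{for all }\phi\in V_\Delta .
\end{equation}
The choice $\phi=y$ gives
\begin{equation}\label{en}
\eps\|\Delta y\|_2^2+\nu|y|_{H^1}^2+\nu\int_\Omega g(y)+\alpha\int_\Omega F(y)=\langle u,y\rangle .
\end{equation}
By this identity and Brouwer's theorem, the Galerkin approximations of (\ref{approx}), in a basis of $V_\Delta$ taken from $\V$, have solutions bounded in $V_\Delta$. Since $V_\Delta$ is compactly embedded in $W$, a subsequence converges in $W$ to a solution of (\ref{approx}). By Lemma \ref{smooth}, a subcritical solution satisfies (\ref{approx}) and (\ref{en}) with $\eps=0$.

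\subsection{Passing to the limit}

Given $u\in V'$, let $\mathcal G(y)=\nu^{-1}\langle u,y\rangle-|y|_{H^1}^2$.

\begin{definition}
A field $y\in W$ is a strict subsolution if there are $R\in L^{4/3}(\Omega;\mathbb S)$ and $0\le\rho\in L^{4/3}(\Omega)$ such that
$$\N(y)-\alpha\dv R=u,\qquad R\in\rho K(y)\ \mbox{ a.e.},\qquad\int_\Omega\rho<\mathcal G(y).$$
\end{definition}

\begin{proposition}\label{alt}
Let $u_n\to u$ in $V'$. Let $y_n$ be solutions of $(\ref{approx})$ with force $u_n$ and $\eps=\eps_n\to0^+$, or subcritical solutions with force $u_n$ $($in which case we put $\eps_n=0)$. Then a subsequence converges uniformly to some $y\in W$, and $\int_\Omega F(y_n)$ converges to some $\bar F\ge0$. If $\bar F>0$, then $y$ is a strict subsolution. If $\bar F=0$, then $y$ is a subcritical solution and $y_n\to y$ in $V$.
\end{proposition}

\pf {\it Step 1. Weak limits.} By (\ref{en}) and (\ref{coer}), $y_n$ is bounded in $W$. Along a subsequence, $w_n=y_n-y$ tends to zero weakly in $W$ and uniformly, $\int F(y_n)\to\bar F$, and $P(y_n)\rightharpoonup\bar P$, $g(y_n)\rightharpoonup\bar g$ in $L^{4/3}$. Let $U=\{y\ne0\}$. By (\ref{rot}), (\ref{pen}) and convexity, $\bar P\in\bar gK(y)$ a.e. in $U$. Also $|\bar P|\le\sqrt2\,\bar g$ a.e. in $\Omega$.

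We use the H-measure of $(-\Delta)^{1/2}w_n$ (cf. \cite{T90}, \cite{G91}). It is a nonnegative Hermitian matrix of measures in the variables $(x,\xi)\in\R^3\times S^2$. It annihilates $\xi$ because $\dv w_n=0$, and it is absolutely continuous in $x$ because of the $L^4$ bound. Disintegrating and diagonalizing its real part, we obtain nonnegative measures $\pi_x$ on the orthonormal pairs $(\xi,a)$ with the following property. If $p,p'$ are real matrix symbols, odd, homogeneous of degree one and smooth off the origin, and $p(\partial)$ is the multiplier with symbol $ip$, then
$$p(\partial)w_n\otimes p'(\partial)w_n\rightharpoonup\int p(\xi)a\otimes p'(\xi)a\ d\pi_x\qquad\mbox{in }L^2 .$$
In particular, $|\nabla w_n|^2$ and $2|Dw_n|^2$ both converge weakly to $m(x)=\int d\pi_x$, and
$$Q(\nabla w_n)\rightharpoonup\bar Q=\int(\xi\otimes\xi-a\otimes a)\,d\pi_x .$$
Put $R=\bar P+\bar Q$ and $\rho=\bar g+m$. From (\ref{approx}) and (\ref{en}) we get
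\begin{equation}\label{limit}
\N(y)-\alpha\dv R=u,\qquad\int_\Omega\rho+\bar F/\beta\le\mathcal G(y).
\end{equation}

\step{Step 2. The oscillations are transversal to the flow.} Let $v_n=(-\Delta)^{-1}w_n$ be the Newtonian potential, and $b\in C_c^\infty(\Omega;\R^3)$. The field
$$\phi_n=\curl(v_n\times b)=b\cdot\nabla v_n-v_n\cdot\nabla b+v_n\dv b$$
tends to zero weakly in $W^{2,4}$, hence in $C^1$. We use it in (\ref{approx}). Since $\eps_n\|\Delta y_n\|_2\to0$, every term other than the last one of (\ref{weak}) tends to zero. Therefore
$$0=\lim\,(Dy_n,y_n\cdot\nabla D\phi_n)=-\tfrac12\int_\Omega\int(y\cdot\xi)(b\cdot\xi)\,d\pi_x\,dx .$$
Letting $b\to y$ uniformly, we find that $\xi\perp y(x)$ on the support of $\pi_x$, for a.e. $x$. Thus $R\in\rho K(y)$ a.e. in $U$.

\step{Step 3. A local energy inequality.} We show that
\begin{equation}\label{local}
\int_\Omega\chi\,(\beta\rho-R:Dy)\le\tfrac12\int_\Omega m\,y\cdot\nabla\chi\qquad\mbox{for }0\le\chi\in W_0^{1,4}(\Omega).
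\end{equation}
By density we may take $\chi\in C_c^\infty(\Omega)$. For $z\in W$ let
$$\Lambda z=\curl\big(\chi\curl(-\Delta)^{-1}z\big)=\chi z+\nabla\chi\times\curl(-\Delta)^{-1}z .$$
Then $D\Lambda z=\chi Dz+\mathcal Bz$, where $\mathcal B$ is bounded from $W$ to $W_0^{1,4}(\Omega)$. For $z\in\V$, integration by parts gives
\begin{align*}
\langle\N(z),\Lambda z\rangle={}&\int_\Omega\chi\,(2\nu Dz-z\otimes z):Dz-\alpha\int_\Omega|Dz|^2\,z\cdot\nabla\chi\\
&+\big(2\nu Dz-z\otimes z+\alpha Q(\nabla z),\mathcal Bz\big)-2\alpha(Dz,z\cdot\nabla\mathcal Bz).
\end{align*}
This extends to $z=y_n$ and $z=y$, by density in $V_\Delta$ or by Lemma \ref{smooth}. Now $\mathcal Bw_n\to0$ uniformly. The principal symbol of $y\cdot\nabla\mathcal B$ contains the factor $y\cdot\xi$, so $y_n\cdot\nabla\mathcal Bw_n\to0$ in $L^2$ by Step 2. It follows that
$$\lim\,\langle\N(y_n),\Lambda y_n\rangle=\langle\N(y),\Lambda y\rangle+\nu\int_\Omega\chi m-\tfrac\alpha2\int_\Omega m\,y\cdot\nabla\chi+\alpha(\bar Q,\mathcal By).$$
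By (\ref{pen}),
$$\liminf\alpha(P(y_n),D\Lambda y_n)\ge\nu\int_\Omega\chi\bar g+\alpha(\bar P,\mathcal By).$$
Also $\eps_n(\Delta y_n,\Delta\Lambda y_n)=\eps_n\int\chi|\Delta y_n|^2+O(\sqrt{\eps_n})$. We take $\phi=\Lambda y_n$ in (\ref{approx}) and subtract the equation in (\ref{limit}) tested with $\Lambda y$. This gives (\ref{local}).

\step{Step 4. The zero set of $y$.} Let $\chi_s=\min(1,|y|/s)$. Then $|y\cdot\nabla\chi_s|\le|\nabla y|\,1_{\{0<|y|<s\}}\to0$ in $L^2$ as $s\to0$. We use $\chi=\chi_0(1-\chi_s)$ in (\ref{local}), with $0\le\chi_0\in C_c^\infty(\Omega)$. Since $Dy=0$ a.e. outside $U$, the limit is $\int_{\Omega\setminus U}\chi_0\rho\le0$. So $\rho$ and $R$ vanish a.e. outside $U$. If $\bar F>0$, then $y$ is a strict subsolution by (\ref{limit}).

\step{Step 5. The case $\bar F=0$.} Here $\bar g=0$, $\rho=m$ and $R=\bar Q$. Let $\mu_x$ be the Young measure of $\nabla w_n$. It has mean zero, and its second moments are those of $a\otimes\xi$ under $\pi_x$. Since $\int F(y_n)\to0$, for a.e. $x\in U$ we have
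\begin{equation}\label{young}
M:(Dy(x)+L)\le\beta\qquad\mbox{for all }M\in\Sigma(y(x)),\ L\in\operatorname{supp}\mu_x .
\end{equation}
Averaging gives $\Wi(y)\le1$, and hence $\beta m-R:Dy\ge0$. Taking $\chi=\chi_s$ in (\ref{local}) and letting $s\to0$, we find that $R:Dy=\beta m$ a.e.

Fix $x\in U$ at which these properties hold and $m(x)>0$, and let $e=\hat y(x)$. Take $(\xi,a)\in\operatorname{supp}\pi_x$ and $M=\xi\otimes\xi-a\otimes a$. Then $M:Dy=\beta$. By (\ref{young}), $M:L\le0$ on $\operatorname{supp}\mu_x$, and equality holds because $\mu_x$ has mean zero. Thus $M$ maximizes over $\Sigma(e)$ the scalar product with $Dy$, and also that with $Dy+L$ for each $L\in\operatorname{supp}\mu_x$.

The set $\Sigma(e)$ is invariant under rotations about $e$. If $\dot M$ is the derivative of $M$ along these rotations, we deduce that $\dot M:L=0$ on $\operatorname{supp}\mu_x$. Comparing second moments, we see that $\dot M$ is orthogonal to $a'\otimes\xi'$ for all $(\xi',a')\in\operatorname{supp}\pi_x$. In particular
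$$0=\dot M:(a\otimes\xi)=2\,(e\times\xi)\cdot a,$$
so that $a=\pm e$. Let $n=e\times\xi$. We have $\xi\cdot Dy\,\xi=\beta+e\cdot Dy\,e$. Moreover $n\cdot Dy\,n\ge\xi\cdot Dy\,\xi-\beta=e\cdot Dy\,e$, because $\Wi(y)\le1$. As $Dy$ is traceless, $e\cdot Dy\,e\le-\beta/3$. The choice $\chi=|y|^2$ in (\ref{local}) now yields
$$0\le\int_\Omega m\,y\cdot Dy\,y\le-\tfrac\beta3\int_\Omega m|y|^2 .$$
Hence $m=0$. Therefore $y_n\to y$ in $V$ and $\N(y)=u$.\epf

\section{From strict subsolutions to solutions}

\subsection{Correction of the stress}

We want to replace an arbitrary stress by one with the same divergence that lies in the cone $\R_+K(y)$. For a parallel flow this cannot always be done locally, but it can once the streamlines are suitably bent. We say that a measurable unit field $e$ is {\it $\Theta$-rigid} on a ball $B$ if
$$\|c\|_{L^4(B)}\le\Theta\,\|\inc(cS_e)\|_{-2,B}\qquad\mbox{for all }c\in L^4(B).$$
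This property is invariant under similarities.

\begin{lemma}\label{rigid}
There are absolute constants $\theta_0,C>0$ such that the following hold.

$i)$ Let $e$ be $\Theta$-rigid on $B\subset\Omega$ and let $E\in L^{4/3}(B)$ be symmetric. Then there are $N$ and $\rho\ge0$ with $N\in\rho K(e)$, $\|\rho\|_{4/3}\le C_\Theta\|E\|_{4/3}$ and $\dv N=\dv E$, all fields being extended by zero outside $B$.

$ii)$ If $e$ is $\Theta$-rigid on $B$ and $|e'-e|\le\theta_0/\Theta$, then $e'$ is $2\Theta$-rigid on $B$.

$iii)$ If $e$ is $\Theta$-rigid on $B$ and within $\theta_0$ of a constant unit vector on $2B$, then $e$ is $C(1+\Theta)$-rigid on $2B$.

$iv)$ For $0<\tau\le\theta_0$, the field $e^\tau=(\cos\tau x_1,\sin\tau x_1,0)$ is $\Theta_\tau$-rigid on the unit ball, for some $\Theta_\tau$.
\end{lemma}

\pf $i)$ By duality, the map $G\mapsto S_e:\inc G$ sends the symmetric fields of $W_0^{2,4/3}(B)$ onto $L^{4/3}(B)$, with preimages controlled by $\Theta$. The fields $(\inc G)^\circ$ have zero divergence on $\V$. Choose $N_0=E^\circ+(\inc G_0)^\circ$ with $N_0:S_e=0$, and then $N_{j+1}=(\inc G_{j+1})^\circ$ with $N_{j+1}:S_e=-\eta|N_j|$. If $\eta=\eta(\Theta)$ is small, we can ensure $\|N_{j+1}\|_{4/3}\le\frac12\|N_j\|_{4/3}$. The sum $N=\sum N_j$ satisfies $N:S_e\le-\eta|N|$, and Lemma \ref{cone} $ii)$ applies.

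$ii)$ This follows from $\|\inc(c(S_e-S_{e'}))\|_{-2,B}\le C\|e-e'\|_\infty\|c\|_{L^4(B)}$.

$iii)$ By the last inequality and Lemma \ref{necas}, on any ball $B'$ where $e$ is within $\theta_0$ of a constant,
\begin{equation}\label{near}
\|c-\Pi_{B'}c\|_{L^4(B')}\le C\|\inc(cS_e)\|_{-2,B'}+C\theta_0\|c\|_{L^4(B')} .
\end{equation}
We combine this with $\|c\|_{L^4(2B)}\le C\|c-\Pi_{2B}c\|_{L^4(2B)}+C\|c\|_{L^4(B)}$ and $\|\cdot\|_{-2,B}\le\|\cdot\|_{-2,2B}$.

$iv)$ By (\ref{near}), the operator $c\mapsto\inc(cS_{e^\tau})$ is bounded below up to an operator of finite rank. It suffices to show that it is injective. Let $A_{ij}$, $i,j\in\{1,2\}$, be the entries of the upper block of $S_{e^\tau}$. If $\inc(cS_{e^\tau})=0$, then
$$\partial_1(A_{2j}\partial_3c)=\partial_2(A_{1j}\partial_3c),\qquad\partial_i\partial_jc=A_{ij}\partial_3^2c,$$
$$\partial_2^2(A_{11}c)+\partial_1^2(A_{22}c)=2\partial_1\partial_2(A_{12}c).$$
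For $f=\partial_3c$, the first pair of equations is equivalent to
$$\partial_1f=\tfrac34\tau\sin(2\tau x_1)f,\qquad\partial_2f=\tfrac34\tau(3-\cos(2\tau x_1))f .$$
Cross differentiation gives $\sin(2\tau x_1)f=0$. Then $\partial_1f=0$, and differentiating $\sin(2\tau x_1)f=0$ in $x_1$ gives $f=0$. By the second group of equations, $c$ is an affine function of $(x_1,x_2)$. The last equation becomes $\tau c+\tan(2\tau x_1)\,\partial_1c=\partial_2c$. This forces $\partial_1c=0$. Then $c=\partial_2c/\tau$ is constant, and so $c=0$.\epf

In the next lemma it is essential that $\theta$ and $C_*$ depend on $y$ only through $A$.

\begin{lemma}\label{bend}
Given $A,\eps>0$, there are $\theta,C_*>0$ with the following property. Let $y\in W\cap C^\infty(\R^3)$ be such that $U=\{y\ne0\}$ has full measure in $\Omega$, let $R\in\rho K(y)$ with $\rho\geq0$, and assume that
$$\|\nabla y\|_4+\|y\cdot\nabla\nabla y\|_{4/3}+\|\rho\|_{4/3}\le A .$$
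Then there are $\tilde y\in W$, smooth and nonzero in $U$, a function $\tilde\rho\ge\rho$ in $L^{4/3}(\Omega)$ and $\tilde R\in\tilde\rho K(\tilde y)$ such that

$i)$ $|\tilde y-y|\le\eps|y|$, \ $|\tilde y-y|_{H^1}\le\eps$ \ and \ $\int_\Omega(\tilde\rho-\rho)\le\eps$;

$ii)$ $\N(\tilde y)-\alpha\dv\tilde R=\N(y)-\alpha\dv R$;

$iii)$ if $|z-\tilde y|\le\theta|\tilde y|$ and $\ell\in W'$, then $\ell=-\dv N$ with $N\in\rho'K(z)$, $\rho'\geq0$ and $\|\rho'\|_{4/3}\le C_*\|\ell\|_{W'}$.
\end{lemma}

\pf We choose three small numbers $\tau$, $\theta\le\tau$ and $\kappa$, in this order, with $\kappa\le1/32$ a power of $1/2$.

\step{Step 1. A covering of $U$.} For $x\in U$, let $r(x)$ be the largest $r$ such that $|y(x')-y(x'')|\le\theta|y(x'')|$ for all $x',x''\in B(x,r)$. The function $r$ is positive, finite and 1-Lipschitz, and $B(x,r(x))\subset U$. The oscillation of $y$ on $B(x,2r(x))$ is at least $\theta|y(x)|/2$. By Morrey's inequality $|y|/r\le C\theta^{-1}\mathcal M(\nabla y)$, so that
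\begin{equation}\label{hardy}
\|y/r\|_{L^4(U)}\le CA/\theta .
\end{equation}
Take a maximal family of disjoint balls $B(x_j,r_j/10)$, with $x_j\in U$ and $r_j=r(x_j)$. The balls $B_j=B(x_j,r_j/2)$ form a locally finite covering of $U$ whose overlap is bounded by an absolute constant. The balls $b_j=B(x_j,2\kappa r_j)$ are disjoint, and their union $O$ satisfies $|O|\le C\kappa^3|\Omega|$.

\step{Step 2. Bending the streamlines.} Fix $\chi\in C_c^\infty(B(0,2))$ equal to one on $B(0,1)$, and let
$$\Phi(x)=x-\chi(x)\Big(\int_0^{x_1}\tan(\tau t)\,dt\Big)e_2 .$$
Then $\|\Phi-\mathrm{id}\|_{C^3}\le C\tau$, and $\Phi^*e_1=(1,\tan\tau x_1,0)$ has direction $e^\tau$ on the unit ball. Let $\Phi_j$ be the conjugate of $\Phi$ by a similarity that maps $B(0,2)$ onto $b_j$ and the direction $e_1$ to $\hat y(x_j)$. We set $\tilde y=\Phi_j^*y$ in $b_j$ and $\tilde y=y$ outside $O$. Then $|\tilde y-y|\le C\tau|y|$.

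Let $|z-\tilde y|\le\theta|\tilde y|$. Then $\hat z$ is within $C\tau$ of $\hat y(x_j)$ on $B_j$, and within $C\theta$ of the rescaled copy of $e^\tau$ on $\frac12b_j$. These constants $C$ are absolute. We fix $\tau$ with $C\tau\le\min(\eps,\theta_0,\frac12)$, and then $\theta$ with $C\theta\le\theta_0/\Theta_\tau$. By Lemma \ref{rigid} $ii)$--$iv)$, $\hat z$ is rigid on $b_j$ with a constant depending only on $\tau$. Applying Lemma \ref{rigid} $iii)$ repeatedly, we see that it is rigid on $B_j$ with a constant depending only on $\tau$ and $\kappa$.

To prove $iii)$, write $\ell=-\dv E$ with $\|E\|_{4/3}=\|\ell\|_{W'}$, and split $E$ into pieces carried by disjoint subsets of the $B_j$. We apply Lemma \ref{rigid} $i)$ to each piece and add the results, using the convexity of $K(z)$ and the bounded overlap.

\step{Step 3. The cost of bending.} In this step the constants may depend on $A,\tau,\theta,\nu,\alpha,\Omega$, but not on $\kappa$. Let $H=\sum_j(\kappa r_j)^{-1}|y(x_j)|\,1_{b_j}$. By (\ref{hardy}), $\|H\|_4\le C\kappa^{-1/4}$. In $b_j$, the chain rule and (\ref{piola}) give
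$$|\nabla\tilde y|\le C(|\nabla y|+H)\circ\Phi_j,\qquad|\tilde y\cdot\nabla\nabla\tilde y|\le C\big(|y\cdot\nabla\nabla y|+|\nabla y|^2+H^2\big)\circ\Phi_j .$$
Hence $\tilde y-y$ is the sum of a series of fields of $\V$ that converges in $W$, and
$$|\tilde y-y|_{H^1}\le C|O|^{1/4}\kappa^{-1/4}\le C\kappa^{1/2},\qquad\|H^2\|_{4/3}\le|O|^{1/4}\|H\|_4^2\le C\kappa^{1/4}.$$
It follows that $E=\big(R+\alpha^{-1}(\T(y)-\T(\tilde y))\big)1_O$ is bounded in $L^{4/3}$ independently of $\kappa$. Applying Lemma \ref{rigid} $i)$ in each $b_j$, we get $N\in\rho_1K(\tilde y)$ with $\dv N=\dv E$, where $\rho_1$ vanishes outside $O$ and $\|\rho_1\|_{4/3}\le C$. Then $\tilde R=R\,1_{\Omega\setminus O}+N$ and $\tilde\rho=\rho+\rho_1$ satisfy $ii)$. Moreover $\int\rho_1\le C|O|^{1/4}\le C\kappa^{3/4}$, so $i)$ holds for small $\kappa$.\epf

\subsection{Oscillations along stream surfaces}

\begin{lemma}\label{sheet}
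Let $y\in W$ be smooth and nonzero on an open set $U$ of full measure in $\Omega$. Let $0\le t\in L^{4/3}(\Omega)$ and let $M(x)\in\Sigma(y(x))$ be measurable. For every $\eps>0$ there is $w\in\V$ with
$$|w|\le\eps|y|,\qquad\Big|\,|y+w|_{H^1}^2-|y|_{H^1}^2-\int_\Omega t\,\Big|\le\eps,\qquad\|\N(y+w)-\N(y)+\alpha\dv(tM)\|_{W'}\le\eps .$$
\end{lemma}

\pf {\it Step 1. Phase and amplitude.} Let $x_0\in U$ be a Lebesgue point of $(t,tM)$ in the $L^{4/3}$ sense, and write $t_0=t(x_0)$, $M(x_0)=\xi\otimes\xi-a\otimes a$. Since $\xi\perp y(x_0)\ne0$, the flow box theorem gives a smooth function $\vartheta$ near $x_0$ with $y\cdot\nabla\vartheta=0$ and $\nabla\vartheta(x_0)=\xi$. On a small ball $B$ centered at $x_0$ we set
$$b=\sqrt{t_0}\ \nabla\vartheta\times\nabla\big(\chi\,k^{-1}\varphi(k\,(a\times\xi)\cdot x)\big).$$
Here $k$ is large, $\chi\in C_c^\infty(B;[0,1])$ equals one on most of $B$, and $\varphi$ is smooth and periodic, with $|\varphi'|\le1$ and $|\varphi'|=1$ on most of a period. Then $b\in\V$ and $b\cdot\nabla\vartheta=0$. Moreover, $b\otimes\nabla\vartheta$ is as close as we wish, in $L^4$ mean on $B$, to $\pm\sqrt{t_0}\,a\otimes\xi$, with a sign depending on $x$.

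By Vitali's theorem, we can choose finitely many disjoint balls of this kind so that, with $b=0$ outside these balls, the pair $\big(|b\otimes\nabla\vartheta|^2,Q(b\otimes\nabla\vartheta)\big)$ is arbitrarily close to $(t,tM)$ in $L^{4/3}(\Omega)$. It suffices to prove the lemma for this pair, and in one ball.

\step{Step 2. The oscillation.} Let $\psi$ be smooth and 1-periodic with $\int_0^1\psi'^2=1$, and $w=n^{-1}\psi(n\vartheta)\,b\in\V$. Then $w=O(1/n)$ and $\nabla w=\psi'(n\vartheta)\,b\otimes\nabla\vartheta+O(1/n)$. As $\nabla\vartheta\ne0$, periodic functions of $n\vartheta$ converge weakly to their means. This gives the first two assertions for large $n$.

Since $(y+w)\cdot\nabla\vartheta=0$, the derivative $(y+w)\cdot\nabla$ does not act on functions of $n\vartheta$. Therefore
$$\T(y+w)-\T(y)=\alpha\,\psi'(n\vartheta)^2\,Q(b\otimes\nabla\vartheta)+\psi'(n\vartheta)H+O(1/n),$$
where $H$ is smooth, supported in $B$, and independent of $\psi$ and $n$. As $n\to\infty$, the $L^{4/3}$ norm of the second term tends to $\|\psi'\|_{L^{4/3}(0,1)}\|H\|_{4/3}$. We make this small by concentrating $\psi'$.

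Finally, the matrix $\Xi=Q(b\otimes\nabla\vartheta)-|b|^2|\nabla\vartheta|^2I$ satisfies $\Xi\nabla\vartheta=0$. So, up to a gradient,
$$\dv\big((\psi'(n\vartheta)^2-1)\,Q(b\otimes\nabla\vartheta)\big)=(\psi'(n\vartheta)^2-1)\dv\Xi .$$
The right-hand side tends to zero weakly in $L^2$, hence strongly in $W'$.\epf

\subsection{Iteration}

\begin{proposition}\label{ci}
Every strict subsolution is a uniform limit of weak solutions in $V\cap C(\overline\Omega)$ that satisfy $(\ref{energy})$ with equality.
\end{proposition}

\pf {\it Step 1. One stage.} Let $y$ be a strict subsolution, with associated $R$ and $\rho$. We show that there are strict subsolutions $y^+$ arbitrarily close to $y$, uniformly and in the weak topology of $V$, with
\begin{equation}\label{gain}
|y^+|_{H^1}^2\ge|y|_{H^1}^2+\tfrac1{12}\mathcal G(y).
\end{equation}
Since $0\in K(y)$, we may add a constant to $\rho$ and assume $\frac12\mathcal G(y)<\int\rho<\mathcal G(y)$. Let $y_k$ be the almost everywhere nonzero approximations of Lemma \ref{smooth}, and $R_k$ the pointwise projection of $R$ onto $\rho K(y_k)$. By (\ref{rot}), and because $R=0$ where $y=0$, we have $R_k\to R$ in $L^{4/3}$. Hence
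$$\ell_k=u-\N(y_k)+\alpha\dv R_k\to0\qquad\mbox{in }W'.$$
The triples $(y_k,R_k,\rho)$ satisfy the hypothesis of Lemma \ref{bend} with a common $A$. Given $\eps>0$, let $\theta$ and $C_*$ be the corresponding constants. We then fix $k$ such that
$$\|y_k-y\|_\infty+|y_k-y|_{H^1}+C_*\|\ell_k\|_{W'}\le\eps,$$
and let $(\tilde y,\tilde R,\tilde\rho)$ be the triple obtained from $(y_k,R_k,\rho)$.

As $\dim\mathbb S=5$, each point of $K(\tilde y)$ is a convex combination of six points of $\Sigma(\tilde y)$. By measurable selection, there is $M\in\Sigma(\tilde y)$ such that $\tilde R-tM\in\frac56\tilde\rho K(\tilde y)$, where $t=\tilde\rho/6$. We apply Lemma \ref{sheet} to $(\tilde y,t,M)$ with a parameter $\eps'\le\min(\eps,\theta)$, and set $y^+=\tilde y+w$. Let $R'$ be the projection of $\tilde R-tM$ onto $\frac56\tilde\rho K(y^+)$. By Lemma \ref{bend} $ii)$ and (\ref{rot}), the residual $\ell=u-\N(y^+)+\alpha\dv R'$ satisfies $C_*\|\ell\|_{W'}\le2\eps$ if $\eps'$ is small enough.

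By Lemma \ref{bend} $iii)$, $\ell=-\dv N$ with $N\in\rho'K(y^+)$ and $\|\rho'\|_{4/3}\le2\eps$. Setting $R^+=R'+N/\alpha$ and $\rho^+=\frac56\tilde\rho+\rho'/\alpha$, we obtain
$$\N(y^+)-\alpha\dv R^+=u,\qquad R^+\in\rho^+K(y^+).$$
As $\eps\to0$, we have
$$\|y^+-y\|_\infty\to0,\qquad|y^+|_{H^1}^2\to|y|_{H^1}^2+\tfrac16\int_\Omega\rho,\qquad\int_\Omega\rho^+\to\tfrac56\int_\Omega\rho .$$
Thus $y^+\rightharpoonup y$ in $V$, and $\mathcal G(y^+)-\int\rho^+\to\mathcal G(y)-\int\rho>0$. For small $\eps$, the field $y^+$ is a strict subsolution and satisfies (\ref{gain}).

\step{Step 2. Convergence.} Let $y^0$ be a strict subsolution and $\delta>0$. By Step 1 there are strict subsolutions $y^n$, each related to the previous one by (\ref{gain}), with
$$\|y^{n+1}-y^n\|_\infty\le2^{-n-1}\delta,\qquad|(\nabla(y^{n+1}-y^n),\nabla y^j)|\le2^{-n}\quad\mbox{for }j\le n .$$
Since $\mathcal G(y^n)>0$, the increasing sequence $|y^n|_{H^1}^2$ is bounded. It converges, and so $\mathcal G(y^n)\to0$ by (\ref{gain}). For $n>j$,
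$$|y^n-y^j|_{H^1}^2\le|y^n|_{H^1}^2-|y^j|_{H^1}^2+2^{2-j}.$$
Hence $y^n$ converges uniformly and in $V$ to some $y$ with $\|y-y^0\|_\infty\le\delta$ and $\mathcal G(y)=0$. The associated stresses satisfy $\|R^n\|_1\le\sqrt2\,\mathcal G(y^n)\to0$. Passing to the limit in (\ref{weak}), we get $\N(y)=u$.\epf

\section{Proof of the main results}

\subsection{Existence of a state}

We prove Theorem \ref{T1}. Apply Proposition \ref{alt} to solutions of (\ref{approx}) with $\eps=1/n$. If $\bar F=0$, then $(A)$ holds. If $\bar F>0$, the limit $y_*$ is a strict subsolution and Proposition \ref{ci} gives $(B)$. The approximating solutions differ from $y_*$ because $\mathcal G(y_*)>0$, so there are infinitely many of them. A subcritical solution satisfies the energy equality by Lemma \ref{smooth}. It satisfies (\ref{universal}) by Proposition \ref{korn}, since $h(y)\le\beta\,1_\Omega$.\epf

\subsection{Uniqueness and nonuniqueness}

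We need a relative energy inequality. Let $b(y,y',\phi)$ be the trilinear form, symmetric in $(y,y')$, such that $b(y,y,\phi)$ is the sum of the last three terms in (\ref{weak}). It is continuous on $V\times V\times W^{2,q}(\Omega)$ for $q>3$.

\begin{lemma}\label{ws}
Let $\bar y\in V\cap W^{2,q}(\Omega)$, $q>3$, be a weak solution and $y$ a Leray solution for the same force. Then $z=y-\bar y$ satisfies $\nu|z|_{H^1}^2\le b(z,z,\bar y)$.
\end{lemma}

\pf We first check that $\bar y$ is an admissible test function. With $\Phi_t$ as in Lemma \ref{smooth}, let $\phi_t\in\V$ be the mollification of $\Phi_t^*\bar y$ at scale $ct/2$. Then $\nabla\phi_t\to\nabla\bar y$ boundedly and pointwise in $\Omega$. Outside a strip $\{d\le Ct\}$, the difference $\nabla^2\phi_t-\nabla^2\bar y$ tends to zero in $L^3$ norm. In the strip $|\nabla^2\phi_t|\le C/d$, and its contribution to (\ref{weak}) tends to zero because $|\nabla y||y|/d\in L^1$. Thus
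$$\nu(\nabla y,\nabla\bar y)+b(y,y,\bar y)=\langle u,\bar y\rangle .$$
Next, $b(v,v,v)=0$ for $v\in V\cap W^{2,q}$. Differentiating at $\bar y$ in a direction $\phi\in\V$, we get
$$2b(\bar y,\phi,\bar y)=-b(\bar y,\bar y,\phi)=\nu(\nabla\bar y,\nabla\phi)-\langle u,\phi\rangle .$$
The equality of the outer terms extends to $\phi=z$. Expanding $b(y,y,\bar y)$, we obtain
$$\langle u,y\rangle=\nu(\nabla y,\nabla\bar y)+\nu(\nabla\bar y,\nabla z)+b(z,z,\bar y),$$
and (\ref{energy}) gives the result.\epf

\noindent{\bf Proof of Theorem \ref{T2}.} $i)$ Choose $p\ge4$ with $6/p<3/q-1$, and points $x_k\in\Omega$ with $r_k=d(x_k)\to0$. Let $\phi\ne0$ be a smooth divergence-free field with compact support in the unit ball, and $\phi_k=r_k\,\phi((x-x_k)/r_k)$.

Suppose that $u$ has a subcritical solution $y$. By (\ref{universal}), Morrey's inequality and the boundary condition, $|y|\le Cr_k^{1-3/p}$ on $B(x_k,r_k)$. H\"older's inequality in (\ref{weak}) then gives
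\begin{equation}\label{nec}
|(u,\phi_k)|\le C_0\,r_k^{3-6/p}\qquad\mbox{for all }k,
\end{equation}
with $C_0$ independent of $u$. The forces satisfying (\ref{nec}) form a closed, convex and symmetric subset of $L^q(\Omega)$. If it had an interior point, it would contain a ball centered at zero, and $r_k^{6/p-3}\phi_k$ would be bounded in $L^{q'}$. But the norm of this field is $c\,r_k^{1+6/p-3/q}\to\infty$. So the complement of this set is open and dense. On the complement $(A)$ fails, and $(B)$ holds.

$ii)$ For small $\|u\|_q$ there is a solution with $\|\bar y\|_{W^{2,q}}\le C\|u\|_q$ (cf. \cite{BL98}). We recall the argument, in which we may assume $q<\infty$. Given $y$ in a small ball of $V\cap W^{2,q}$, solve along characteristics
$$\nu f+\alpha\big(y\cdot\nabla f+(\nabla y)^\top f\big)=u-y\cdot\nabla y .$$
If $\alpha\|\nabla y\|_\infty\le\nu/2$, the solution is unique in $L^q$ and $\|f\|_q\le\frac2\nu\|u-y\cdot\nabla y\|_q$. Let $y'\in V\cap W^{2,q}$ solve the Stokes problem $-\Delta y'+\nabla\pi=f$. The map $y\mapsto y'$ preserves a ball of radius $C\|u\|_q$, which is compact in $C^1(\overline\Omega)$, and it is continuous for that topology. Schauder's theorem gives a fixed point $\bar y$. It solves (\ref{state}), because $y\cdot\nabla\nabla\pi+(\nabla y)^\top\nabla\pi=\nabla(y\cdot\nabla\pi)$. For any Leray solution $y$, Lemma \ref{ws} gives $\nu|y-\bar y|_{H^1}^2\le C\|u\|_q|y-\bar y|_{H^1}^2$, and so $y=\bar y$.

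$iii)$ Fix $\phi\in\V$ with $\langle f,\phi\rangle\ne0$. By (\ref{universal}), $\langle\N(y),\phi\rangle$ is bounded over all subcritical solutions, whatever their force. So $(A)$ fails for $u=tf$ when $|t|$ is large.\epf

\noindent{\bf Proof of Theorem \ref{T3}.} If the Leray solution is unique, then $(B)$ fails, and the solution is the one given by $(A)$.

For the converse, assume that $0\in\Omega$ and $0<\gamma<1$. For small $\eps>0$, let $\eta\in C_c^\infty(B(0,\eps);[0,1])$ be equal to one near $0$, with $|x|^j|\nabla^j\eta|\le\eps$ for $j=1,2,3$. A slowly varying function of $\log|x|$ will do. Set
$$\bar y=\tfrac{\gamma\beta}2\curl(\eta^2x_1x_2\,e_3),\qquad u=-\dv\T(\bar y),\qquad S=\tfrac{\gamma\beta}2\operatorname{diag}(1,-1,0).$$
Near the origin $\bar y=Sx$. At the points of this neighborhood with $x_1=0$ and $x_2\ne0$, the pair $(\xi,a)=(e_1,e_2)$ is admissible in the definition of $\Wi$. By continuity, $\Wi(\bar y)\ge\gamma$.

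We have $\nabla\bar y=\eta^2S+O(\eps)$ and $|\nabla^2\bar y|\le C\eps/|x|$. Hardy's inequality $\|z/|x|\|_2\le2|z|_{H^1}$ gives
$$b(z,z,\bar y)\le\alpha\big(Q(\nabla(\eta z)),S\big)+C\eps|z|_{H^1}^2\qquad\mbox{for }z\in V .$$
Let $z'$ be the divergence-free part of $\eta z$ in $\R^3$. Then $\|\nabla(z'-\eta z)\|_2=\|z\cdot\nabla\eta\|_2\le2\eps|z|_{H^1}$. For $a\perp\xi$ we have $Q(a\otimes\xi):S\le\gamma\beta|a|^2|\xi|^2$, so Plancherel's theorem yields $\int_{\R^3}Q(\nabla z'):S\le\gamma\beta\|\nabla z'\|_2^2$. Altogether,
$$b(z,z,\bar y)\le(\gamma\nu+C\eps)|z|_{H^1}^2 .$$
For small $\eps$, Lemma \ref{ws} shows that $\bar y$ is the only Leray solution.\epf

\subsection{Existence and nonexistence of optimal controls}

We prove Theorem \ref{T4}. For $i)$, let $(u_n,y_n)$ be a minimizing sequence with subcritical states. Along a subsequence $u_n\rightharpoonup u\in U_{ad}$ in $L^2$, hence $u_n\to u$ in $V'$. Proposition \ref{alt} applies with $\bar F=0$. So $y_n$ converges in $V$ to a subcritical solution $y$ for $u$, and $J(u,y)\le\liminf J(u_n,y_n)$. The second assertion of $i)$ follows from Theorem \ref{T3}.

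For $ii)$, Theorem \ref{T2} $i)$ with $q=2$ provides $\hat u\in C_c^\infty(\Omega)$, as small as we wish in $L^2$, for which $(B)$ holds. Let $y_d=y_*$. Then $\inf(P_\alpha)=\frac\lambda2\|\hat u\|_2^2$, and an optimal state would be equal to $y_*$. By Lemma \ref{smooth} we would have $\nu|y_*|_{H^1}^2=t(\hat u,y_*)$ for some $t\ge1$. This contradicts $\nu|y_*|_{H^1}^2<(\hat u,y_*)$.\epf

\subsection{Asymptotic analysis when $\alpha$ tends to zero}

The proof of Theorem \ref{T5} has three steps.

\step{Step 1. Limits of admissible pairs.} Let $(u_\alpha,y_\alpha)$ be admissible for $(P_\alpha)$. By (\ref{energy}), along a subsequence $u_\alpha\rightharpoonup u_0$ in $L^2$ and $y_\alpha\rightharpoonup y_0$ in $V$. For fixed $\phi\in\V$, the last two terms of (\ref{weak}) are $O(\alpha)$. So $y_0$ solves the Navier-Stokes equations with force $u_0\in U_{ad}$. Since $\nu\limsup|y_\alpha|_{H^1}^2\le(u_0,y_0)=\nu|y_0|_{H^1}^2$, the states converge strongly. Moreover
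\begin{equation}\label{lower}
\min(P_0)\le J(u_0,y_0)\le\liminf J(u_\alpha,y_\alpha).
\end{equation}

\step{Step 2. Approximation of $\hat y$.} The set of Navier-Stokes solutions for $\hat u$ is compact in $V$. So for small $\delta>0$, the only one in the closure of
$$\mathcal O=\{y\in V:\ \|y-\hat y\|_2<\delta,\ |y|_{H^1}<1+\|\hat u\|_{V'}/\nu\}$$
is $\hat y$. In the $k$-dimensional Galerkin approximation of (\ref{approx}) with $u=\hat u$, multiply all terms that carry a factor $\alpha$ or $\eps$ by $s\in[0,1]$. As in (\ref{en}), every solution satisfies $|y|_{H^1}\le\|\hat u\|_{V'}/\nu$ and $s\int g(y)\le C$. Hence $\|s\alpha P(y)\|_1\le C\alpha$.

As $\alpha$, $\eps$ and $1/k$ tend to zero, these solutions can therefore accumulate in $L^2$ only at Navier-Stokes solutions. So none of them lies on $\partial\mathcal O$ once the three parameters are small. For $s=0$ and large $k$, the Brouwer degree on $\mathcal O$ is the Leray-Schauder index of $\hat y$, which is nonzero. By homotopy invariance, and letting $k\to\infty$, problem (\ref{approx}) has a solution in $\overline{\mathcal O}$ for all small $\alpha$ and $\eps$. Propositions \ref{alt} and \ref{ci} then give, for every small $\alpha$, a Leray solution $y$ for $\hat u$ with $\|y-\hat y\|_2\le2\delta$.

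\step{Step 3. Conclusion.} Since $\delta$ is arbitrary, Step 2 gives $\limsup_{\alpha\to0^+}\inf(P_\alpha)\le J(\hat u,\hat y)=\min(P_0)$. With (\ref{lower}), this proves the convergence of the values and the optimality of $(u_0,y_0)$ for almost minimizing pairs. If $\lambda>0$, the convergence of $J$ implies $\|u_\alpha\|_2\to\|u_0\|_2$, and the controls converge strongly.\epf

\end{document}
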